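# Regularity Modulus of Systems with Equations. The Cost of Approximating the Maximum over All Splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularity modulus of a regular linear system with $m$ equations is the largest of the moduli of $2^m$ inequality systems. We ask how much of this enumeration can be saved if a relative error $\delta$ is tolerated. We consider finite rational systems with the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, and disregard factors polynomial in the input length. Under the Strong Exponential Time Hypothesis, the optimal running time is
$$2^{(1-\Theta(\delta\log(1/\delta)))\,m}\qquad(\delta\downarrow0).$$
The upper bound is unconditional. The lower bound needs no gap version of the hypothesis. It uses systems whose length may be exponential in $m$, at an arbitrarily small rate.

*Keywords:* Metric regularity, linear systems, splitting of equations, approximation, exponential-time lower bounds

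*Mathematics Subject Classification:* 49J53, 90C05, 90C31, 68Q17

## 1. Introduction

Consider the linear system in $\mathbb R^n$
$$\sigma=\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x=b_s,\ s\in S\},\qquad m:=|S|. \tag{1}$$
Let $\mathcal F(\sigma)$ be its solution set and put $\mathcal G=\mathcal F^{-1}$. Both $\mathbb R^n$ and $\mathbb R^{n+1}$ carry the $\ell_q$ norm, $1\le q\le\infty$. The distance between two systems is the supremum of the distances between corresponding coefficient vectors. The *regularity modulus* $\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)$ is the infimum of those $\kappa$ for which
$$d(x,\mathcal F(\sigma))\le\kappa\, d(\sigma,\mathcal G(x))$$
holds for all $(x,\sigma)$ near $(\bar x,\bar\sigma)$.

Cánovas, Gómez-Senent and Parra [4] computed this modulus by splitting the equations. Each $\gamma\in\{-1,1\}^S$ turns them into the inequalities $\gamma_sa_s'x\ge\gamma_sb_s$, which defines a mapping $\mathcal G_\gamma$. The modulus of $\mathcal G$ is the maximum of the moduli of these $2^m$ mappings, and each of those is given by a convex program. Our aim is to find out how far any method can improve on the count $2^m$, even if it only approximates the modulus.

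An *instance* consists of a finite rational system $\bar\sigma$ and a rational point $\bar x\in\mathcal F(\bar\sigma)$. The system must satisfy the strong Slater condition: the vectors $a_s$, $s\in S$, are linearly independent, and some solution satisfies all inequalities strictly. Let $L$ be the bit length of the instance. An *$\alpha$-approximation* is a number $\hat\kappa$ with
$$\hat\kappa\le\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)\le\alpha\hat\kappa .$$
We define $c_q(\alpha)$ as the infimum of those $c\ge0$ for which a deterministic algorithm finds an $\alpha$-approximation in time $2^{cm}L^{O(1)}$. For $q\in\{1,2,\infty\}$ and $\alpha>1$, the splitting formula gives $c_q(\alpha)\le1$.

Recall the *Strong Exponential Time Hypothesis* (SETH), which originates in [7]: for every $c<1$ there is a $k$ such that satisfiability of $k$-CNF formulas in $m$ variables cannot be decided in deterministic time $O(2^{cm})$. In Theorem 4.4 we prove, for $0<\delta\le1/2$,
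$$1-66\,\delta\log_2\frac6\delta\ \le\ c_q(1+\delta)\ \le\ 1-h\Big(\frac{\delta}{2+2\delta}\Big), \tag{2}$$
where $h$ is the binary entropy. The first inequality holds under SETH for every $q$. The second holds unconditionally for $q\in\{1,2,\infty\}$. For these three norms, therefore, SETH implies that the base $2$ is optimal and that the saving bought by an error $\delta$ has exact order $\delta\log(1/\delta)$. The constants in (2) do not match, and the lower bound is informative only for small $\delta$, for instance $\delta\le10^{-3}$.

The modulus is, up to an explicit factor, the maximum of an $\ell_1$ norm over a convex set, so the closest earlier work concerns norm maximization. Over polytopes this problem is NP-hard [12], and it has no polynomial-time constant-factor approximation unless P = NP [2]. Knauer, König and Werner [9] observed that the $\ell_1$ case is fixed-parameter tractable in the dimension, by enumeration of sign vectors. For bodies given by oracles, see [3] and [8]; oracle lower bounds do not apply to algorithms that read the coefficients. The computation of related stability constants is studied in [11] and [13]. None of these results gives a lower bound of the form (2). Hardness of approximation under SETH alone was obtained for other problems, notably nearest neighbor search, through distributed probabilistically checkable proofs [1], [15]. Like those works, we check a short message by a random algebraic test. Most of our effort goes into losing only $O(\delta\log(1/\delta))$ in the exponent.

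Section 2 recalls the formula for the modulus and gives two combinatorial lemmas. Section 3 isolates two conditions on a set of sign vectors under which satisfiability has a small linear relaxation with a gap (Proposition 3.1). Section 4 partitions the cube into few such sets (Proposition 4.2), converts the relaxations into systems of the form (1) (Lemma 4.3), and proves (2).

**Remark about notation.** We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for a vector of ones, and $\|\cdot\|_*$ for the dual norm. A *word* is a vector with entries $\pm1$. The Hamming distance is $d_H$, and $B(z,j)$ is the Hamming ball with center $z$ and radius $j$. Truth assignments are identified with words.

## 2. Preliminaries

Given an instance, let $T_0$ index the inequalities that are active at $\bar x$, and put
$$\mathcal M=\Big\{(\lambda,\mu)\in\mathbb R_+^{T_0}\times\mathbb R^S:\ \Big\|\sum_{t\in T_0}\lambda_ta_t+\sum_{s\in S}\mu_sa_s\Big\|_*\le1\Big\}.$$
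By homogeneity, the formulas of [4] take the following form for finite systems.

**Theorem 2.1** ([4, Thm. 2.5, Prop. 4.4 and Thm. 4.6]). *For every instance,*
$$\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)=\Big\|\binom{\bar x}{-1}\Big\|_*\ \max_{(\lambda,\mu)\in\mathcal M}\big(\mathbf 1'\lambda+\|\mu\|_1\big). \tag{3}$$
*The modulus of $\mathcal G_\gamma$ is obtained by adding the restrictions $\gamma_s\mu_s\ge0$, $s\in S$.*

One cannot approximate the modulus by leaving out a fixed selection of the mappings $\mathcal G_\gamma$.

**Example 2.2.** In $\mathbb R^{m+1}$, take $\bar x=0$ and the system
$$\{\varepsilon x_0-x_1-\dots-x_m\ge0;\ \ x_s=0,\ s\in[m]\},\qquad\varepsilon>0.$$
The choice $\lambda=\mu_1=\dots=\mu_m=1/\varepsilon$ shows that $\mathcal G_{\mathbf 1}$ has modulus at least $(m+1)/\varepsilon$. For any other $\gamma$, some $\mu_s$ must be nonpositive. Since $|\mu_s-\lambda|\le1$ for all $s$, this forces $\lambda\le1$, and the modulus is at most $2m+1$. By changing signs in the equations, any prescribed $\gamma$ can be made the exceptional one.

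The next lemma is a weighted version of the classical random covering construction. It will serve for both inequalities in (2).

**Lemma 2.3.** *Fix a rational $p\in(0,1/2)$. For every sufficiently large integer $\ell$ with $p\ell\in\mathbb N$, there is a set $\Gamma\subset\{-1,1\}^\ell$ with the following properties.*

*(i) For each word $z$ and each $w\in\mathbb R^\ell_+$, some $\gamma\in\Gamma$ satisfies*
$$d_H(\gamma,z)=p\ell\qquad\text{and}\qquad\sum_{j:\,\gamma_j\ne z_j}w_j\le(p+1/\ell)\,\mathbf 1'w .$$

*(ii) $|\Gamma|\le\ell^5\,2^{(1-h(p))\ell}$.*

*(iii) $|\Gamma\cap B(z,p\ell+j)|\le\ell^5p^{-j}$ for each word $z$ and each integer $j\ge0$.*

**Proof.** Let $V=\binom{\ell}{p\ell}\ge2^{h(p)\ell}/(\ell+1)$. Put each word in $\Gamma$ independently with probability $\pi=\ell^3/V$, which is less than $1$ for large $\ell$.

Fix $z$ and $w\in\{0,1,\dots,\ell^2\}^\ell$. The cyclic shifts of a subset of $[\ell]$ of size $p\ell$ have average weight $p\,\mathbf 1'w$. Hence at least $V/\ell$ such subsets have weight at most $p\,\mathbf 1'w$. The probability that $\Gamma$ misses all the words obtained by flipping $z$ on one of these subsets is at most $e^{-\ell^2}$. There are only $2^\ell(\ell^2+1)^\ell$ pairs $(z,w)$, so with probability tending to $1$ this happens for none of them. A general $w\neq0$ can be scaled so that $\mathbf 1'w=\ell^2$ and then rounded down, which changes the weight of any subset by at most $\ell$. This gives (i).

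Next, let $B$ be a ball of radius at least $p\ell$, so that $\pi|B|\ge\ell^3$. Since $\mathbb E\,2^{|\Gamma\cap B|}\le e^{\pi|B|}$, Markov's inequality gives
$$\mathbb P\big(|\Gamma\cap B|>2\pi|B|\big)\le(e/4)^{\ell^3}.$$
There are at most $(\ell+1)2^\ell$ balls. Thus, with probability tending to $1$, all such balls satisfy
$$|\Gamma\cap B|\le2\pi|B|\le\ell^5\,2^{-h(p)\ell}|B|. \tag{4}$$
Taking the whole cube for $B$ gives (ii).

Finally, flip each entry of $z$ independently with probability $p$. Every word in $B(z,p\ell+j)$ is obtained with probability at least
$$(1-p)^\ell\Big(\frac p{1-p}\Big)^{p\ell+j}\ge2^{-h(p)\ell}p^j .$$
So this ball has at most $2^{h(p)\ell}p^{-j}$ elements, and (iii) follows from (4). □

We also need a standard use of the method of conditional expectations (see [14]).

**Lemma 2.4.** *Let $\mathcal A$ be a nonempty family of subsets of a finite set $U$, each with at most $R$ elements, where $R\geq1$ is an integer. In time polynomial in $|U|$, $|\mathcal A|$ and $R$, one can color $U$ with $R$ colors so that no member of $\mathcal A$ has more than $\log_2(eR|\mathcal A|)$ elements of one color.*

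**Proof.** For a partial coloring, let $n(A,c)$ count the elements of $A$ with color $c$, and let $f(A)$ count its uncolored elements. The quantity
$$\sum_{A\in\mathcal A}\sum_{c\in[R]}2^{n(A,c)}(1+1/R)^{f(A)}$$
is initially at most $eR|\mathcal A|$. If one more element receives a uniformly random color, the expected new value equals the current value. Hence some color does not increase it. Coloring the elements in this way, one at a time, we end with $2^{n(A,c)}\le eR|\mathcal A|$ for all $A$ and $c$. □

## 3. A relaxation with a gap for locally described sets of words

In this section $\delta\in(0,1/2]$ and the positive integers $k,D,g,n_0$ are constants, while $m$ grows. We suppose that the following data are given.

- A partition of $[m]$ into *layers* $J_\rho$ of size $n_0$, with sets $W_\rho\subset\{-1,1\}^{J_\rho}$.
- A family of $Dg$ *slabs* $I_\tau\subset[m]$ of size $m/g$, with sets $X_\tau\subset\{-1,1\}^{I_\tau}$. Every coordinate lies in exactly $D$ slabs.
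- Maps $Q_\tau:\{-1,1\}^{I_\tau}\to\{-1,1\}^{I_\tau}$ that act layer by layer. That is, the restriction of $Q_\tau(\xi)$ to $I_\tau\cap J_\rho$ depends only on the restriction of $\xi$ to that set.

For a word $w$ on $J_\rho$, we write $Q_\tau(w)$ for the resulting word on $I_\tau\cap J_\rho$. Let $\mathcal Z$ be the set of words in $\{-1,1\}^m$ whose restrictions to all layers and slabs belong to the corresponding $W_\rho$ and $X_\tau$. The two conditions are:

**(C1)** On the intersection of $X_\tau$ with any ball of radius $8\delta m/g$, the map $Q_\tau$ takes at most $4m$ values.

**(C2)** If $w,\tilde w\in W_\rho$ and $Q_\tau(w)=Q_\tau(\tilde w)$ for all but at most $Dg/15$ slabs $\tau$, then $w=\tilde w$.

One may think of $Q_\tau(\xi)$ as a rough description of the slab. By (C1), an approximate copy of the slab leaves few candidates for its description. By (C2), most of the descriptions together determine every layer.

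**Proposition 3.1.** *Assume (C1) and (C2), and let $\varphi$ be a $k$-CNF formula in $m$ variables. From tables of the above data one can construct, in time $2^{O(m/g)}m^{O(1)}$, integer matrices $E$ and $Y$ such that the set*
$$K=\{Y\lambda:\ \lambda\ge0,\ E\lambda=0,\ \mathbf 1'\lambda=1\}\subset\mathbb R^m \tag{5}$$
*has the following properties.*

*(i) Every $z\in\mathcal Z$ that satisfies $\varphi$ belongs to $K$.*

*(ii) If $\varphi$ is unsatisfiable, then $\|y\|_1<(1-\delta)m$ for every $y\in K$.*

*The constant in $O(m/g)$ is absolute. The polynomial factor may depend on $k,D,g,n_0$.*

**Proof.** *Construction.* Let $\nu$ be the number of distinct clauses. We may assume $\nu\ge1$, and we have $\nu=m^{O(1)}$. Choose a prime field $\mathbb F$ with
$$64Dgm^2\nu<|\mathbb F|\le128Dgm^2\nu .$$
For $\theta\in\mathbb F$, the *fingerprint* of a word $u$ on $I_\tau$ is
$$f_\theta(u)=\sum_{j\in I_\tau}u_j\theta^j\in\mathbb F .$$
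As $|\mathbb F|$ is odd, two distinct words have the same fingerprint for at most $m$ values of $\theta$.

Let $\theta\in\mathbb F$, let $C$ be a clause and let $\tau$ be a slab. Call a triple $(r,w,\xi)$ *admissible* for $(\theta,C,\tau)$ when:

- $w$ assigns an element $w_\rho\in W_\rho$ to each of the at most $k$ layers containing a variable of $C$, and $w$ satisfies $C$;
- $\xi\in X_\tau$, and $\xi$ agrees with $w$ on their common coordinates;
- $r\in\mathbb F^{Dg}$ has one entry for each slab, and $r_\tau=f_\theta(Q_\tau(\xi))$.

We use consistent local distributions, in the manner of Sherali and Adams [17]. Let $K$ consist of those $y\in\mathbb R^m$ for which there are probability distributions $\mathbb P_{\theta,C,\tau}$ on the admissible triples such that:

(a) the law of $\xi$ depends only on $\tau$, and $\mathbb E\,\xi_j=y_j$ for $j\in I_\tau$;

(b) the law of $(r,w)$ depends only on $(\theta,C)$;

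(c) the law of $r$ depends only on $\theta$.

There are $N_1=|\mathbb F|\nu Dg$ distributions, each on at most $|\mathbb F|^{Dg}2^{kn_0}2^{m/g}$ triples. Let $\lambda$ list all their probabilities, divided by $N_1$. Equality of the total masses, of the marginal laws, and of the means in overlapping slabs are homogeneous equations in $\lambda$ with integer coefficients. Each $y_j$ is a linear form in $\lambda$ with coefficients in $\{0,\pm N_1\}$. This gives the representation (5) within the stated time.

*Proof of (i).* Concentrate each distribution on the triple in which $w$ and $\xi$ are the restrictions of $z$, and $r$ lists the fingerprints of the descriptions of all slabs of $z$.

*Proof of (ii).* Suppose that $\varphi$ is unsatisfiable and that some $y\in K$ has $\|y\|_1\ge(1-\delta)m$. Choose a word $\gamma$ with $\gamma'y=\|y\|_1$, and let $\gamma_\tau$ be its restriction to $I_\tau$. Let $\mathbb P_\tau$ be the law of $\xi$ in (a). Since $\mathbb P_\tau(\xi_j\ne\gamma_j)=(1-\gamma_jy_j)/2$, we have
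$$\sum_\tau\mathbb E_\tau\, d_H(\xi,\gamma_\tau)\le D\delta m/2 .$$
Markov's inequality gives
$$\sum_\tau\mathbb P_\tau\big(d_H(\xi,\gamma_\tau)>8\delta m/g\big)\le Dg/16. \tag{6}$$

Put $\Lambda_\tau=Q_\tau\big(X_\tau\cap B(\gamma_\tau,8\delta m/g)\big)$. By (C1), $|\Lambda_\tau|\le4m$. Say that $\xi$ *collides at* $\theta$ if $f_\theta(u)=f_\theta(Q_\tau(\xi))$ for some $u\in\Lambda_\tau$ other than $Q_\tau(\xi)$. Each $\xi$ collides at no more than $4m^2$ points. The laws $\mathbb P_\tau$ do not depend on $\theta$, so by averaging we can fix a $\theta$ with
$$\sum_\tau\mathbb P_\tau(\xi\text{ collides at }\theta)\le\frac{4Dgm^2}{|\mathbb F|}<\frac1{16\nu}. \tag{7}$$
With $\theta$ fixed, (c) provides a single law for $r$.

Let $\mathcal B(r)$ be the set of slabs $\tau$ such that no element of $\Lambda_\tau$ has fingerprint $r_\tau$. For $\tau\notin\mathcal B(r)$, select such an element and call it $u_\tau(r)$. If $(r,w,\xi)$ is admissible for $(\theta,C,\tau)$ and $\tau\in\mathcal B(r)$, then $Q_\tau(\xi)\notin\Lambda_\tau$, and hence $d_H(\xi,\gamma_\tau)>8\delta m/g$. Thus (6) yields $\mathbb E|\mathcal B(r)|\le Dg/16$. Call $r$ *good* if $|\mathcal B(r)|\le Dg/15$. Then
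$$\mathbb P(r\text{ is good})\ge1/16. \tag{8}$$

Say that $w_\rho\in W_\rho$ is *compatible* with $r$ if, for every $\tau\notin\mathcal B(r)$, the word $Q_\tau(w_\rho)$ is the restriction of $u_\tau(r)$ to $I_\tau\cap J_\rho$. For good $r$, condition (C2) allows at most one compatible element in each $W_\rho$. Define an assignment $z^r$ by using this element on each layer where it exists, and an arbitrary word on the other layers. Select a clause $C(r)$ that $z^r$ violates.

Fix a clause $C$, and let $(r,w)$ have the law given by (b). Suppose that $r$ is good and $C(r)=C$. Since $w$ satisfies $C$, it differs from $z^r$ on some layer, and its word on that layer is not compatible with $r$. Therefore one of the following events occurs:
$$F_\tau=\big\{\tau\notin\mathcal B(r),\text{ and }Q_\tau(w_\rho)\ne u_\tau(r)|_{I_\tau\cap J_\rho}\text{ for some layer }\rho\text{ of }w\big\}.$$
The event $F_\tau$ involves only $(r,w)$, so by (b) its probability can be computed under $\mathbb P_{\theta,C,\tau}$. Under that law $\xi$ agrees with $w$. Hence $F_\tau$ implies $Q_\tau(\xi)\ne u_\tau(r)$, although both words have fingerprint $r_\tau$. So $\xi$ collides at $\theta$, and (7) gives
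$$\mathbb P\big(r\text{ is good and }C(r)=C\big)<\frac1{16\nu}.$$
Summing over the $\nu$ clauses contradicts (8). □

**Remark 3.2.** For exact computation, the usual relaxation of the clauses inside $[-1,1]^m$ would be enough, because it contains a point of $\ell_1$ norm $m$ exactly when $\varphi$ is satisfiable. It provides no constant gap. If $\varphi$ consists of all four clauses on the first two variables, that relaxation contains a point of norm $m-2$.

## 4. Application to the regularity modulus

We now partition the cube into $2^{O(\delta\log(1/\delta))m}$ sets that satisfy (C1) and (C2).

If the descriptions were the slabs themselves, reducing a ball of relative radius $8\delta$ to a short list would require fixing on the order of $\delta\log(1/\delta)$ bits per coordinate. We shall need about $\log(1/\delta)$ slabs through each coordinate, so this would lose a logarithmic factor. Inexact descriptions taken from Lemma 2.3 require only $O(\delta)$ bits per coordinate. The idea of quantizing first and then sorting into classes is that of Wyner and Ziv [18]. To make the inexact descriptions complement one another, we choose them by boosting [6].

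**Lemma 4.1.** *For every sufficiently large multiple $\ell$ of $256$ and every $D\ge1$, there are maps $q_1,\dots,q_D$ of $\{-1,1\}^\ell$ into itself with the following properties.*

*(i) Each $q_i$ takes at most $\ell^5\,2^{8j}$ values on any ball of radius $j$, for $j=0,\dots,\ell$.*

*(ii) If $q_i(z)=q_i(\tilde z)$ for at least $D/2$ indices $i$, then $d_H(z,\tilde z)\le2^{1-D}\ell$.*

**Proof.** Take $\Gamma$ from Lemma 2.3 with $p=1/256$ and $\ell\ge512$, so that $p+1/\ell\le1/160$. Given $z$, choose $q_1(z),\dots,q_D(z)\in\Gamma$ successively by Lemma 2.3(i). At each step give coordinate $j$ the weight $81^{e_j}$, where $e_j$ counts the words chosen so far that differ from $z$ at $j$.

Since $d_H(q_i(z),z)=p\ell$, the map $q_i$ sends $B(\gamma,j)$ into $\Gamma\cap B(\gamma,p\ell+j)$. So (i) follows from Lemma 2.3(iii).

Each step multiplies the total weight by at most $1+80/160=3/2$. Writing $e_j(z)$ for the final counts, we obtain
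$$\sum_j81^{e_j(z)}\le(3/2)^D\ell .$$
Hence $e_j(z)\ge D/4$ for at most $2^{-D}\ell$ coordinates. Now assume the hypothesis of (ii) and let $z_j\ne\tilde z_j$. Every common value differs at $j$ from one of $z$ and $\tilde z$, so $e_j(z)+e_j(\tilde z)\ge D/2$. One of the two terms is at least $D/4$, which proves (ii). □

**Proposition 4.2.** *Fix a rational $\delta\in(0,1/2]$ and an integer $g\ge2$, and put $D=\lceil\log_2(3/\delta)\rceil$. There is an $n_0$ such that, for every multiple $m$ of $n_0$, the cube $\{-1,1\}^m$ is a disjoint union of at most*
$$2^{66\,\delta\log_2(6/\delta)\,m}$$
*sets $\mathcal Z$, possibly empty, each described as in Section 3 and satisfying (C1) and (C2). Their tables can be generated in time $2^{O(m/g)}m^{O(1)}$ per set, with an absolute constant in $O(m/g)$.*

**Proof.** Fix $\ell$ as in Lemma 4.1, large enough that $(\ell+1)\ell^5\le2^{\delta\ell}$. The maps $q_i$ are then finite objects independent of $m$. Put $n_0=g^D\ell$.

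Arrange the $m$ coordinates in *blocks* of length $\ell$, indexed by $(v,\rho)\in[g]^D\times[m/n_0]$. Layer $\rho$ consists of the blocks with second index $\rho$. For $\tau=(i,a)\in[D]\times[g]$, slab $\tau$ consists of the blocks with $v_i=a$, and $Q_\tau$ applies $q_i$ to each of them.

*Coloring the descriptions of slabs.* A slab has $n_1=m/(g\ell)$ blocks. Classify the words in a ball of radius $8\delta m/g$ by their distances to the center on the individual blocks. By Lemma 4.1(i), the image of the ball under $Q_\tau$ has at most
$$(\ell+1)^{n_1}\,\ell^{5n_1}\,2^{64\delta m/g}\le2^{65\delta m/g}$$
elements. Compute all these images by enumeration, and apply Lemma 2.4 to them with $R$ equal to their largest cardinality. Both $R$ and the number of images are at most $2^{m/g}$. We obtain a coloring $\chi_\tau$ of $\{-1,1\}^{I_\tau}$ with at most $2^{65\delta m/g}$ colors, in which each image has at most $2m/g+2\le4m$ elements of any one color.

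*Coloring the layers.* Color $\{-1,1\}^{n_0}$ greedily so that distinct words at distance at most $\delta n_0$ receive different colors. The resulting coloring $\chi_0$ needs no more colors than there are words in a ball of that radius, hence at most $2^{h(\delta)n_0}$.

*The partition.* Prescribe a color for each slab and for each layer. Let $X_\tau$ consist of the words $\xi$ for which $\chi_\tau(Q_\tau(\xi))$ is the prescribed color, and let $W_\rho$ be the prescribed color class of $\chi_0$. The corresponding sets $\mathcal Z$ partition the cube. Since $D\le\log_2(6/\delta)$ and $h(\delta)\le\delta\log_2(e/\delta)$, their number is at most
$$2^{(65\delta D+h(\delta))m}\le2^{66\,\delta\log_2(6/\delta)\,m}.$$
Condition (C1) holds by the choice of $\chi_\tau$.

To check (C2), let $w,\tilde w\in W_\rho$ have equal descriptions outside a set $\mathcal B$ of at most $Dg/15$ slabs. Let $\beta_i$ be the proportion of $a\in[g]$ with $(i,a)\in\mathcal B$, so that $\sum_i\beta_i\le D/15$. For $v$ uniform in $[g]^D$, let $N(v)$ count the indices $i$ with $(i,v_i)\in\mathcal B$. Independence and the arithmetic–geometric mean inequality give
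$$\mathbb E\,16^{N(v)}=\prod_{i=1}^D(1+15\beta_i)\le2^D .$$
Thus $N(v)\ge D/2$ for at most a proportion $2^{-D}$ of the blocks of the layer. Lemma 4.1(ii) applies to all its other blocks, and so
$$d_H(w,\tilde w)\le(2^{-D}+2^{1-D})\,n_0\le\delta n_0 .$$
As $\chi_0(w)=\chi_0(\tilde w)$, we conclude that $w=\tilde w$. □

Next we pass from (5) to a constraint system. The auxiliary variables $\lambda$ give rise only to inequalities, so the number of equations is exactly $m$.

**Lemma 4.3.** *Let $E,Y$ be integer matrices for which the set $K$ in (5) is nonempty, and put $\omega=\max_{y\in K}\|y\|_1$. In polynomial time one can construct a homogeneous integer system $\bar\sigma$ with $m$ equations, satisfying the strong Slater condition, such that for every $q\in[1,\infty]$*
$$\omega\le\operatorname{reg}\mathcal G(0\mid\bar\sigma)\le\omega+2 .$$

**Proof.** Fix a word $\gamma$. Linear programming duality, applied to $\max_{y\in K}\gamma'y$, gives a number $\zeta\le\omega$ and a vector $\pi$ with $Y'\gamma\le\zeta\mathbf 1+E'\pi$. A solvable rational linear program has an optimal solution whose bit length is bounded by a fixed polynomial in that of the data [16, Ch. 10]. We can therefore compute an integer $\Delta$ of polynomial bit length, independent of $\gamma$, such that $\pi$ may be chosen with $\|\pi\|_1\le\Delta$. Maximizing over $\gamma$, we get
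$$\|Y\lambda\|_1\le\omega\,\mathbf 1'\lambda+\Delta\|E\lambda\|_\infty\qquad\text{for all }\lambda\ge0. \tag{9}$$

Put $M=\Delta+m$. Let $T$ index the columns $E_t$ and $Y_t$ of the two matrices, and let $S=[m]$. Take all right-hand sides equal to zero, and set
$$a_t=(1,\ ME_t,\ -MY_t),\qquad a_s=(0,\ 0,\ M\mathbf e_s),$$
where $\mathbf e_s$ is the $s$-th unit vector of $\mathbb R^m$. The vectors $a_s$ are linearly independent, and $(1,0,0)$ is a strong Slater point.

At $\bar x=0$ all constraints are active and the first factor in (3) equals $1$. The set $\mathcal M$ is defined by $\lambda\ge0$ and
$$\big\|\big(\mathbf 1'\lambda,\ ME\lambda,\ M(\mu-Y\lambda)\big)\big\|_*\le1 .$$
Taking $\lambda$ as in (5) and $\mu=Y\lambda$ proves the lower estimate.

Conversely, $\|\cdot\|_*\ge\|\cdot\|_\infty$. So each $(\lambda,\mu)\in\mathcal M$ satisfies $\mathbf 1'\lambda\le1$, $\|E\lambda\|_\infty\le1/M$ and $\|\mu-Y\lambda\|_1\le m/M$. By (9),
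$$\mathbf 1'\lambda+\|\mu\|_1\le1+\omega+(\Delta+m)/M=\omega+2 .\qquad\square$$

We can now prove the result announced in the introduction.

**Theorem 4.4.**

*(i) For $q\in\{1,2,\infty\}$ and every $\delta>0$,*
$$c_q(1+\delta)\le1-h\Big(\frac\delta{2+2\delta}\Big).$$

*(ii) Assume SETH. For every $q\in[1,\infty]$ and $\delta\in(0,1/2]$,*
$$c_q(1+\delta)\ge1-66\,\delta\log_2(6/\delta).$$
*For each fixed $\varepsilon>0$, this remains true if the instances are restricted to homogeneous integer systems with $\bar x=0$ and $L\le2^{\varepsilon m}$.*

*Consequently, under SETH and for $q\in\{1,2,\infty\}$,*
$$\frac12\le\liminf_{\delta\downarrow0}\frac{1-c_q(1+\delta)}{\delta\log_2(1/\delta)}\le\limsup_{\delta\downarrow0}\frac{1-c_q(1+\delta)}{\delta\log_2(1/\delta)}\le66 .$$

**Proof.** (i) For a word $\gamma\in\{-1,1\}^S$, put
$$\kappa_\gamma=\min\{\|x\|:\ a_t'x\ge1,\ t\in T_0;\ \ a_s'x=\gamma_s,\ s\in S\}.$$
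This program is feasible by the strong Slater condition, and duality gives
$$\kappa_\gamma=\max_{(\lambda,\mu)\in\mathcal M}(\mathbf 1'\lambda+\gamma'\mu).$$
In contrast with Example 2.2, the signs of $\mu$ are now unrestricted. Let $\kappa$ be the maximum in (3). Clearly $\kappa_\gamma\le\kappa$.

Take a positive rational $p<\delta/(2+2\delta)$. Fix $\ell$ and $\Gamma$ as in Lemma 2.3, with $\ell$ so large that
$$\beta:=1-2p-2/\ell>\frac1{1+\delta}.$$
We use a product of short covering codes, as in [5]. Divide $S$ into groups of size $\ell$ and a remainder of size less than $\ell$. Let $\Gamma^*$ consist of the words whose restriction to every full group belongs to $\Gamma$. Then
$$|\Gamma^*|\le2^\ell\,2^{(1-h(p)+5\ell^{-1}\log_2\ell)\,m}.$$

Let $(\lambda,\mu)$ attain $\kappa$. On each group apply Lemma 2.3(i), with $z$ a sign vector of $\mu$ and with weights $|\mu_s|$. On the remainder use the signs of $\mu$. This gives $\gamma\in\Gamma^*$ with $\gamma'\mu\ge\beta\|\mu\|_1$, and therefore
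$$\beta\kappa\le\max_{\gamma\in\Gamma^*}\kappa_\gamma\le\kappa .$$

For $q\in\{1,\infty\}$, each $\kappa_\gamma$ is the value of a linear program. For $q=2$, its square is the value of a convex quadratic program, which is also solvable in polynomial time [10]. The strict inequality $\beta>1/(1+\delta)$ leaves room for rounding the square roots, including the one in (3). Letting $\ell\to\infty$ and then $p\uparrow\delta/(2+2\delta)$ proves (i).

(ii) Since $c_q$ is nonincreasing and the asserted bound is continuous, we may assume that $\delta$ is rational. Put $\eta=66\,\delta\log_2(6/\delta)$. Suppose that an algorithm finds a $(1+\delta)$-approximation in time $O(2^{cm}L^d)$, where $d\ge1$ and $c+\eta<1$.

Fix $k$ and $g$, and let $\varphi$ be a $k$-CNF formula. By adding a bounded number of unused variables, we may assume that its number of variables $m$ is a multiple of the constant $n_0$ in Proposition 4.2. For each set $\mathcal Z$ of that proposition, construct $K$ by Proposition 3.1. Use linear programming to discard the cases where $K$ is empty. In each remaining case, run the algorithm on the system given by Lemma 4.3.

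If $\varphi$ is satisfiable, some $\mathcal Z$ contains a satisfying assignment. The corresponding $K$ then contains a word, and the output is at least $m/(1+\delta)$. If $\varphi$ is unsatisfiable, every output is at most $(1-\delta)m+2$, which is less than $m/(1+\delta)$ for large $m$. We thus decide satisfiability in time
$$2^{(c+\eta+O(d/g))\,m}\,m^{O(1)},$$
where the constant in $O(d/g)$ is absolute.

Choose $g$ so large that the coefficient of $m$ in this exponent is less than $1$. That coefficient does not depend on $k$, which contradicts SETH. All the systems used are homogeneous and integral, with $\bar x=0$ and $L\le2^{O(m/g)}m^{O(1)}$. Increasing $g$ if necessary gives $L\le2^{\varepsilon m}$ for large $m$.

The final assertion follows because $h(\delta/(2+2\delta))\sim\frac12\delta\log_2(1/\delta)$ as $\delta\downarrow0$. □

**Remark 4.5.** If SETH is assumed for randomized algorithms, part (ii) also covers randomized approximations that succeed with probability at least $2/3$. It suffices to repeat each call $O(m)$ times and take the median. We do not determine whether the quotient in Theorem 4.4 has a limit, nor whether the lower bound persists for systems of length polynomial in $m$.
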